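# AN EDGEWORTH EXPANSION FOR GENERALIZED *L*-STATISTICS WITH NONSMOOTH KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare additive functionals of centered and normalized uniform order statistics with the corresponding integrals of a Brownian bridge. The kernels are Borel functions of polynomial growth that satisfy a quantitative nonconstancy condition. They need not be continuous, monotone, or convex. We prove a one-term Edgeworth expansion of the distribution function. The remainder is $O(1/n)$ if the kernel vanishes at a power rate at the two endpoints of the bridge, and $O(n^{-1}\log n)$ in general. Neither order can be improved. For even kernels the correction term is zero. This gives the rate $O(1/n)$ for the $\omega^p$-statistics with any $p>0$, and for empirical Wasserstein distances when the sample density is positive and of class $C^3$ on a compact interval.

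## 1. Introduction

Let $X_{n:1}\le\dots\le X_{n:n}$ be the ordered values of $n$ independent observations from the uniform law on $[0,1]$. We are concerned with the distribution of the generalized $L$-statistic

$$A_n=\sum_{k=1}^n h_{nk}\big(\sqrt{n+1}\,(X_{n:k}-\mathbf EX_{n:k})\big),\tag{1}$$

whose kernels $h_{nk}$ are Borel functions.

Additive functionals of order statistics go back to Zitikis [1], and their characteristic functions were studied by Borisov [2]. Borisov and Baklanov [3] bounded the tails and moments of (1) assuming only polynomial growth of the kernels. They tested their tail bound by comparing it, for power kernels, with the limiting functional of a Brownian bridge. This raises the question of how accurately the Brownian bridge describes (1) when the kernels are merely measurable.

The standard methods do not answer it, since the functional need not be continuous on the path space. Even for Lipschitz functionals with a bounded limit density, strong approximation [4, 5] gives only the rate $n^{-1/2}\log n$. Faster rates and expansions are known for the Cramér–von Mises statistic [6, 7], for the $\omega^p$-statistics with even integer $p$ [8], and for classes of smooth functionals [9]. These results rely on several derivatives of the functional. For irregular additive functionals of Markov chains there is an invariance principle [10]. Weak error bounds of order $n^{-1}\log n$ are also known for Riemann sums of a bounded measurable function along a fixed Markov process [11].

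We show that smoothness of the kernels is not needed down to the order $1/n$. Under a growth condition and a nonconstancy condition, the distribution function of $A_n$ has an Edgeworth expansion around its Brownian counterpart, with an explicit term of order $n^{-1/2}$. The remainder is $O(n^{-1}\log n)$, and it is $O(1/n)$ if the kernels vanish at a power rate at the endpoints of the bridge. The bounds are uniform over the class, so the kernels may depend on $n$ and oscillate on any scale. Under these hypotheses no further continuous term can reduce the remainder below the order $1/n$. We are not aware of an earlier published bound of order $1/n$ even for the $L_1$-norm of the empirical process.

From [3] we take the representation of (1) through a conditioned random walk and the device of cutting the time interval in two. The proof then has two parts. The first is a perturbation identity of Duhamel type, which expands the characteristic function without differentiating the kernels. The second is a bound for the characteristic function at frequencies up to order $n$. For Brownian motion, such bounds are known in fluid mechanics as enhanced dissipation by shear flows [12–14], and our nonconstancy condition is a time-dependent relative of Wei's condition in [13]. We obtain the bound for the random walk by comparing the walk with its own translate. The regularizing effect of such a comparison is familiar from Davie's work [15].

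## 2. Statement of the Main Results

**2.1. Additive functionals with measurable kernels.** Put $k(t)=\lceil nt\rceil$ for $0\le t<1$ and $k(1)=n+1$. We treat two versions of the quantile process on $(0,1)$ together, and attach to each a function $\rho$ on $[0,1]$:

$$\begin{aligned}
&\text{(I)}&&G_n(t)=\sqrt{n+1}\,(X_{n:k(t)}-\mathbf EX_{n:k(t)}),&&\rho(t)=0;\\
&\text{(II)}&&G_n(t)=\sqrt n\,(X_{n:k(t)}-t),&&\rho(t)=k(t)-nt.
\end{aligned}$$

Let $f$ be a real Borel function on $[0,1]\times\mathbb R$, possibly depending on $n$, and let $w^0$ be a Brownian bridge. Put

$$A_n=\int_0^1f(t,G_n(t))\,dt,\qquad A[a,b]=\int_a^bf(t,w^0(t))\,dt,\qquad A=A[0,1].$$

The statistic (1) corresponds to case (I) with $f(t,x)=nh_{n,k(t)}(x)$. We assume that, for some $B,m,\gamma\ge0$,

$$|f(t,x)|\le B\min\{1,\ t(1-t)+x^2\}^{\gamma}(1+|x|)^m.\tag{2}$$

For $\gamma=0$ this is the growth condition of [3, Theorem 1] with coefficients of order $1/n$. Put

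$$\beta_n=\frac1n\quad\text{if }\gamma>0,\qquad\beta_n=\frac{\log(n+1)}n\quad\text{if }\gamma=0.$$

The role of Cramér's condition is played by the following assumption.

**Condition (NC).** There is a number $K\ge2$ such that one of the sets

(a) $\Omega=[t_0-1/K,\ t_0+1/K]\times\mathbb R$, with some $t_0\in[1/K,1-1/K]$,

(b) $\Omega=\big([0,1/K]\cup[1-1/K,1]\big)\times[-1/K,1/K]$

has the following property. Let $0<\delta\le1/K$, and let $T\times I\subset\Omega\cap\{|x|\le1/\delta\}$ be a rectangle with $|T|=\delta^K$ and $|I|=\delta$. Then there are an open interval $J\subset I$, with left and right halves $J^-$ and $J^+$, and a sign $\sigma=\pm1$ such that for all $t\in T$

$$\sup_{x,y\in J}|f(t,x)-f(t,y)|\le K,\qquad\sigma\Big(\int_{J^+}f(t,x)\,dx-\int_{J^-}f(t,x)\,dx\Big)\ge\delta^K.\tag{3}$$

Given (2), there is a simple sufficient condition. Suppose that, for $t$ near $0$ and near $1$, the function $f(t,\cdot)$ is monotone on each of the intervals $(-c,0)$ and $(0,c)$, in a direction independent of $t$. Suppose also that on these intervals

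$$|\partial_xf(t,x)|\ge c|x|^l\quad\text{a.e.},\tag{4}$$

where $c,l>0$. Then (NC) holds in the form (b) for large $K$: take $J$ of length $\delta/4$ at distance at least $\delta/4$ from zero. Outside two small rectangles such a kernel is restricted only by (2). The Proposition below shows that (NC) also admits kernels with just two values.

To define the correction term, put for $s<t$

$$H(s,t)=\frac1{\sqrt{t-s}}\Big(\frac{z^3-3z}3+(\rho(t)-\rho(s))z\Big),\qquad z=\frac{w^0(t)-w^0(s)}{\sqrt{t-s}}.$$

Let $\mu_a(dt)=\delta_a(dt)+i\theta f(t,w^0(t))\,dt$, where $\delta_a$ is the unit mass at $a$, and put

$$\psi(\theta)=\mathbf E\iint_{0\le s<t\le1}H(s,t)\,e^{i\theta(A[0,s]+A[t,1])}\,\mu_0(ds)\,\mu_1(dt).\tag{5}$$

In case (I), $\psi$ depends only on $f$. If $f$ is even in $x$, the substitution $w^0\to-w^0$ shows that $\psi\equiv0$.

**Theorem 1.** *Assume* (2) *and* (NC). *Then $A$ has a bounded density, and $\psi$ is the Fourier–Stieltjes transform of a smooth real function $\Psi$ of bounded variation with $\Psi(\pm\infty)=0$ and $|\Psi|\le C$. For all $n\ge1$,*

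$$\sup_y\big|\mathbf P\{A_n\le y\}-\mathbf P\{A\le y\}-n^{-1/2}\Psi(y)\big|\le C\beta_n,\tag{6}$$

*where $C$ depends only on $B$, $m$, $\gamma$, and $K$. In particular, the distance*

$$\Delta_n=\sup_y|\mathbf P\{A_n\le y\}-\mathbf P\{A\le y\}|$$

*is $O(n^{-1/2})$, and it is $O(\beta_n)$ if $f$ is even in $x$.*

Theorem 1 follows from estimates for $\varphi_n(\theta)=\mathbf Ee^{i\theta A_n}$ and $\varphi(\theta)=\mathbf Ee^{i\theta A}$. The first of them does not use (NC).

**Theorem 2.** *Under* (2), *for all $n$ and $\theta$,*

$$|\varphi_n(\theta)-\varphi(\theta)-n^{-1/2}\psi(\theta)|\le C\beta_n|\theta|(1+|\theta|)^4,\tag{7}$$

*where $C=C(B,m,\gamma)$. If* (NC) *also holds, then for every $M>0$ there is $C=C(B,m,\gamma,K,M)$ such that*

$$|\varphi(\theta)|+|\psi(\theta)|\le C|\theta|^{-M},\qquad|\theta|\ge1,\tag{8}$$

$$|\varphi_n(\theta)|+\beta_n^{-1}|\varphi_n(\theta)-\varphi(\theta)-n^{-1/2}\psi(\theta)|\le C|\theta|^{-M},\qquad1\le|\theta|\le n/K.\tag{9}$$

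Both remainders in Theorem 1 are exact in order, and (NC) cannot be omitted. The kernels in the next statement do not depend on $n$.

**Proposition.**

1. *There is an even kernel with values in $\{0,1\}$, satisfying* (NC) *and* (2) *with $\gamma=1$, for which $A_n$ in case* (I) *has an atom of mass at least $1/(4n+4)$. Hence no continuous function approximates its distribution function with uniform error less than $1/(8n+8)$.*
2. *There is a bounded even kernel satisfying* (NC) *for which $\Delta_n\ge cn^{-1}\log n$ in case* (I), *for some $c>0$ and all large $n$.*
3. *The even kernel $\mathbf I\{|x|>1\}$ satisfies* (2) *with $\gamma=1$, but $\Delta_n\ge cn^{-1/2}$ in case* (II), *for some $c>0$ and all large $n$.*

**2.2. Integral-type statistics.** Denote by $F_n$ the empirical distribution function of the sample.

**Corollary 1.** *Let the sample be uniform on $[0,1]$. Let $h$ be an even function such that $f(t,x)=h(x)$ satisfies* (NC) *and* (2) *with $\gamma>0$. Then*

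$$\sup_y\Big|\mathbf P\Big\{\int_0^1h\big(\sqrt n(F_n(t)-t)\big)dt\le y\Big\}-\mathbf P\Big\{\int_0^1h(w^0(t))\,dt\le y\Big\}\Big|\le\frac Cn.$$

*This applies to $\omega_n^p=n^{p/2}\int_0^1|F_n(t)-t|^pdt$ for every $p>0$.*

Since Theorem 1 is uniform in the kernel, it also covers other sample distributions.

**Corollary 2.** *Let the sample distribution $F$ be concentrated on a compact interval, on which it has a strictly positive density of class $C^3$. Put $g=F^{-1}$. Then, for every $p>0$,*

$$\sup_y\Big|\mathbf P\Big\{n^{p/2}\int_0^1|F_n^{-1}(t)-g(t)|^pdt\le y\Big\}-\mathbf P\Big\{\int_0^1|g'(t)w^0(t)|^pdt\le y\Big\}\Big|\le\frac{C(F,p)}n.$$

For $p\ge1$ the first integral is the $p$th power of the Wasserstein distance between $F_n$ and $F$. For $p=1$ the underlying limit theorem is due to del Barrio, Giné, and Matrán [16].

## 3. Proofs of the Main Results

**3.1. Proofs of Theorems 1 and 2.** The positive constants $C$ and $c$ depend only on $B,m,\gamma,K$ and on the exponents $r$ and $M$ where these occur. We write $\vartheta=1+|\theta|$ and denote by $\|\cdot\|_p$ the norm of $L_p(\mathbb R)$. A measure and its density share one symbol. For a complex measure $\lambda$ we put

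$$\|\lambda\|_{(r)}=\int(1+|x|)^r|\lambda|(dx).$$

These norms are submultiplicative under convolution.

Let $N=n+1$ in case (I), $N=n$ in case (II), and $\varepsilon=N^{-1/2}$. For independent standard exponential variables $\zeta_j$, put

$$S_k=\varepsilon\sum_{j\le k}(\zeta_j-1),\qquad Z(t)=S_{k(t)}+\varepsilon\rho(t).$$

The condition $Z(1)=0$ means that $\zeta_1+\dots+\zeta_{n+1}=N$. Under this condition the vector $(\zeta_j/N)$ is uniform on the simplex, so $Z$ is distributed as $G_n$.

Lemmas 1–4 concern the unconditioned process $Z$. In them, $\rho$ may be *any* Borel function from $[0,1]$ to $[0,1]$ with $\rho(0)=0$, and the constants do not depend on $\rho$. We will use this freedom in the proof of Theorem 2.

For $0\le s<t\le1$ write $d=t-s$. Let $P_{s,t}$ be the law of $Z(t)-Z(s)$, and let $Q_{s,t}=q_d$ be the centered normal density with variance $d$. Put

$$E_{s,t}=-(\rho(t)-\rho(s))q_d'-\frac d3q_d''',\qquad D_{s,t}=P_{s,t}-Q_{s,t},\qquad R_{s,t}=D_{s,t}-\varepsilon E_{s,t}.$$

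Thus $H(s,t)$ is the value of $E_{s,t}/Q_{s,t}$ at $w^0(t)-w^0(s)$.

**Lemma 1.** *For every $r\ge0$,*

$$\|P_{s,t}\|_{(r)}\le C,\qquad\|D_{s,t}\|_{(r)}\le C\varepsilon d^{-1/2},\qquad\|R_{s,t}\|_{(r)}\le C\varepsilon^{3/2}d^{-3/4},\tag{10}$$

$$|R_{s,t}(x)|\le C\varepsilon^2d^{-3/2}\big(1+|x|/\sqrt d\big)^{-r}\quad\text{if }d\ge4\varepsilon^2,\tag{11}$$

*and $P_{0,t}(x)\le Ct^{-1/2}(1+|x|)^{-r}$. Moreover, $|\widehat R_{s,t}(\xi)|\le\kappa(t-s,\xi)$ for a function $\kappa$ satisfying*

$$\int_0^1\kappa(t,\xi)\,dt\le C\varepsilon^2,\qquad\int_0^1\kappa(t,\xi)^2dt\le C\varepsilon^4\xi^2.\tag{12}$$

PROOF. Put $j=k(t)-k(s)$ and $\rho'=\rho(t)-\rho(s)$. Then $|j\varepsilon^2-d|\le2\varepsilon^2$ and $|\rho'|\le1$. Let $\pi_j$ be the density of $j^{-1/2}\sum_{k\le j}(\zeta_k-1)$. The summands have a bounded density, all moments, and third cumulant $2$. The nonuniform local Edgeworth expansion [17, Chapter VII] therefore gives

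$$\Big|\pi_j(x)-q_1(x)+\frac{q_1'''(x)}{3\sqrt j}\Big|\le\frac C{j(1+|x|)^r},\qquad j\ge1.$$

For $j\ge1$ we have $P_{s,t}(x)=(\varepsilon\sqrt j)^{-1}\pi_j\big((x-\varepsilon\rho')/(\varepsilon\sqrt j)\big)$. If $d\ge4\varepsilon^2$, then $j\varepsilon^2\in[d/2,3d/2]$, and Taylor's formula in the shift and the variance yields (11).

We also have $|E_{s,t}(x)|\le Cd^{-1}(1+|x|/\sqrt d)^{-r}$. This gives (10) and the bound for $P_{0,t}$ when $d\ge4\varepsilon^2$. When $d<4\varepsilon^2$, the bounds (10) follow from the boundedness of moments. The bound for $P_{0,t}$ with $0<t<4\varepsilon^2$ follows from $1\le k(t)\le5$.

Now let $|\varepsilon\xi|\le1$. Then $\widehat P_{s,t}(\xi)=e^\Lambda$, where $\Lambda=-j\log(1-i\varepsilon\xi)-ij\varepsilon\xi+i\varepsilon\xi\rho'$. We have

$$\Lambda+\frac{d\xi^2}2=\varepsilon\Big(i\xi\rho'+\frac{d(i\xi)^3}3\Big)+O\big(\varepsilon^2\xi^2(1+d\xi^2)\big),\qquad\operatorname{Re}\Lambda\le\frac12-\frac{d\xi^2}4.$$

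Expanding the exponential at $-d\xi^2/2$, we obtain $|\widehat R_{s,t}(\xi)|\le C\varepsilon^2\xi^2e^{-d\xi^2/8}$.

If $|\varepsilon\xi|>1$, then $|\widehat P_{s,t}(\xi)|\le2^{-j/2}$. Bounding the three terms of $R_{s,t}$ separately gives

$$|\widehat R_{s,t}(\xi)|\le Ce^{-cd/\varepsilon^2}+C\varepsilon|\xi|e^{-cd\xi^2}.$$

Each majorant satisfies (12) in its range of $\xi$. Lemma 1 is proven.

We regard $P,Q,D,E,R$ as convolution kernels. Kernels act on measures written to their left and on functions written to their right. Let $V_t$ be multiplication by $i\theta f(t,\cdot)$, and put

$$U_{a,b}g(x)=\mathbf E\exp\Big\{i\theta\int_a^bf(t,x+Z(t)-Z(a))\,dt\Big\}g(x+Z(b)-Z(a)).$$

Define $U^0_{a,b}$ in the same way with a Wiener process in place of $Z$. Then $|U_{a,b}|\le P_{a,b}$ and $|U^0_{a,b}|\le Q_{a,b}$. On $[a,b]$ introduce the kernel-valued measures

$$\mathcal M_a(ds)=\mathrm{Id}\,\delta_a(ds)+U_{a,s}V_s\,ds,\qquad\mathcal N_b(dt)=\mathrm{Id}\,\delta_b(dt)+V_tU^0_{t,b}\,dt.$$

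Let $\mathcal M_a^0$ be $\mathcal M_a$ with $U^0$ in place of $U$, and put

$$U^1_{a,b}=\iint_{a\le s<t\le b}\mathcal M^0_a(ds)\,E_{s,t}\,\mathcal N_b(dt).$$

All such integrals converge absolutely, by (2) and the preceding bounds.

**Lemma 2.** *For $a<b$,*

$$U_{a,b}-U^0_{a,b}=\iint_{a\le s<t\le b}\mathcal M_a(ds)\,D_{s,t}\,\mathcal N_b(dt),\tag{13}$$

*and for $0<b<1$,*

$$U^1_{0,1}=U^1_{0,b}U^0_{b,1}+U^0_{0,b}U^1_{b,1}.\tag{14}$$

PROOF. Differentiate the exponential in its upper or lower limit of integration and use the independence of increments. This gives

$$\int_{[a,t)}\mathcal M_a(ds)P_{s,t}=U_{a,t},\qquad\int_{[a,t)}\mathcal M^0_a(ds)Q_{s,t}=U^0_{a,t},\qquad\int_{(s,b]}Q_{s,t}\mathcal N_b(dt)=U^0_{s,b}.\tag{15}$$

Put $W=\int_a^bU_{a,t}V_tU^0_{t,b}\,dt$. By (15), the integral in (13) equals $U_{a,b}+W$ when $D$ is replaced by $P$, and $U^0_{a,b}+W$ when $D$ is replaced by $Q$. Subtracting gives (13).

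For (14), split the domain of integration into the parts $s<t<b$, $b<s<t$, and $s<b<t$. The first two give the right-hand side of (14) without the atoms at $b$. On the third part use $E_{s,t}=E_{s,b}Q_{b,t}+Q_{s,b}E_{b,t}$. By (15), this part gives exactly the contributions of the atoms. Lemma 2 is proven.

Fix an irrational $\tau$ with $|\tau-t_0|\le1/(2K)$. Here $t_0=1/2$ in case (b) of (NC). When (NC) is not assumed, take $t_0=1/2$ and $K=2$. Put $u_s=\delta_0U_{0,s}$, $u^0_s=\delta_0U^0_{0,s}$, and

$$u=u_\tau,\qquad u^0=u^0_\tau,\qquad u^1=\delta_0U^1_{0,\tau},\qquad u^*=u-u^0-\varepsilon u^1.$$

For an absolutely continuous function $g$, write $[g]=\|(1+|x|)^mg\|_2+\|g'\|_2$. Note that $\|g\|_\infty\le[g]$.

**Lemma 3.** *Under* (2),

$$\|u-u^0-D_{0,\tau}\|_p\le C\varepsilon|\theta|\vartheta,\qquad p=1,\infty,\tag{16}$$

$$\|u^*\|_1\le C\varepsilon^{3/2}\vartheta^4,\tag{17}$$

$$\Big|\int(u^*-R_{0,\tau})g\,dx\Big|\le C\beta_n|\theta|\vartheta^3[g],\tag{18}$$

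$$[u^0]\le C\vartheta\|u^0\|_1^{1/6}.\tag{19}$$

PROOF. The kernels $U$ and $U^0$ are bounded in each norm $\|\cdot\|_{(r)}$, and $\|\lambda V_s\|_{(r)}\le B|\theta|\|\lambda\|_{(r+m)}$. Hence (10) and (13) give

$$\|u_s-u_s^0-D_{0,s}\|_{(r)}\le C\varepsilon|\theta|\vartheta,\qquad\|u_s-u^0_s\|_{(r)}\le C\varepsilon\vartheta^2s^{-1/2}.\tag{20}$$

This contains (16) for $p=1$.

For $p=\infty$, use (13) on $[0,\tau]$. The part $s=0$, $t=\tau$ is $D_{0,\tau}$. On the part $s>0$, $t=\tau$, we have

$$\|u_sV_sD_{s,\tau}\|_\infty\le C|\theta|s^{-1/2}\varepsilon(\tau-s)^{-1/2}.$$

For $t<\tau$, the measure $\int_{[0,t)}\delta_0\mathcal M_0(ds)D_{s,t}V_t$ has total variation at most $C\varepsilon|\theta|\vartheta t^{-1/2}$, while the density of $U^0_{t,\tau}$ is bounded by $(\tau-t)^{-1/2}$. Integrating these bounds proves (16).

Next, by (13),

$$u^*=\iint(u_s-u^0_s)V_s\,D_{s,t}\,\mathcal N_\tau(dt)\,ds+\iint\delta_0\mathcal M^0_0(ds)\,R_{s,t}\,\mathcal N_\tau(dt).\tag{21}$$

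By (10) and (20), the first term has total variation at most $C\varepsilon^2|\theta|\vartheta^3$, and the second at most $C\varepsilon^{3/2}\vartheta^2$. This proves (17).

For (18) it remains to integrate $g$ against the second term of (21). Put $y_s=u^0_sV_s$ and $z_t=V_tU^0_{t,\tau}g$. Domination by the Gaussian kernel gives

$$\|y_s\|_2\le C|\theta|s^{-1/4},\qquad\|z_t\|_2\le C|\theta|[g],\qquad|z_t(x)|\le|\theta f(t,x)|\,[g].$$

The part $s=0$, $t=\tau$ contributes $\int R_{0,\tau}g\,dx$. We estimate the other three parts.

*The part $s=0$, $t<\tau$.* Use (10) for $t<4\varepsilon^2$, and (2) and (11) for larger $t$. The contribution is at most

$$C|\theta|[g]\Big(\int_0^{4\varepsilon^2}\varepsilon^{3/2}t^{-3/4}dt+\varepsilon^2\int_{\min\{4\varepsilon^2,1\}}^1t^{\gamma-1}dt\Big)\le C\beta_n|\theta|[g].$$

*The part $s>0$, $t=\tau$.* By Parseval's identity, the Cauchy–Schwarz inequality, and the second bound in (12), the contribution is at most

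$$\iint|\widehat y_s(\xi)|\,\kappa(\tau-s,\xi)\,|\widehat g(-\xi)|\,ds\,d\xi\le C\varepsilon^2\|g'\|_2\Big(\int_0^\tau\|y_s\|_2^2ds\Big)^{1/2}\le C\varepsilon^2|\theta|[g].$$

*The part $0<s<t<\tau$.* For each fixed $\xi$, apply Young's convolution inequality in time with the first bound in (12). The contribution is at most

$$\iiint|\widehat y_s(\xi)|\,\kappa(t-s,\xi)\,|\widehat z_t(-\xi)|\,ds\,dt\,d\xi\le C\varepsilon^2\Big(\int_0^\tau\|y_s\|_2^2ds\int_0^\tau\|z_t\|_2^2dt\Big)^{1/2}\le C\varepsilon^2\theta^2[g].$$

This proves (18).

Finally, $|u^0|\le q_\tau$ implies $\|(1+|x|)^mu^0\|_2\le C\|u^0\|_1^{1/2}$. By (15), $u^0=q_\tau+\int_0^\tau y_s*q_{\tau-s}\,ds$, and so

$$\big\||\xi|^{3/2}\widehat{u^0}\big\|_2\le C+C|\theta|\int_0^\tau s^{-1/4}(\tau-s)^{-3/4}ds\le C\vartheta.$$

Hölder's inequality now gives $\|(u^0)'\|_2\le C\vartheta^{2/3}\|u^0\|_2^{1/3}$. Since $\|u^0\|_1\le1$, we obtain (19). Lemma 3 is proven.

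**Lemma 4.** *Under* (2) *and* (NC), *for every $M>0$,*

$$\|u\|_1\le C|\theta|^{-M},\qquad1\le|\theta|\le n/K.$$

PROOF. Put

$$\alpha=|\theta|^{-1/4},\qquad\delta=\alpha^{1/(K+1)},\qquad L=\lceil\alpha^2n\rceil.$$

Since $\|u\|_1\le1$, we may assume that $\delta$ is sufficiently small in terms of $K$. From $n\ge|\theta|$ we get $\varepsilon\le\alpha$ and $L\le2\alpha^2n$.

*Step 1: Localization.* In case (a), let $s_0=\tau-\delta$ and let $x_0$ be the largest multiple of $\delta$ not exceeding $1/\delta$. In case (b), let $s_0=0$ and let $x_0$ be the largest multiple of $\delta$ not exceeding $1/K$. Then $[s_0,s_0+\delta]\times[-x_0,x_0]\subset\Omega$. By Doob's inequality, $|Z|<x_0$ on $[s_0,s_0+\delta]$ with probability $1-O(\delta^r)$ for every $r$.

An error $O(\delta^r)$ with arbitrary $r$ is admissible. For $t\in[s_0,s_0+\delta]$ we may therefore replace $f(t,\cdot)$ by the periodic extension of its restriction to $[-x_0,x_0)$. Now (3) is available for every cell $I=[j\delta,(j+1)\delta]$, $j\in\mathbb Z$, and every $T\subset[s_0,s_0+\delta]$ of length $\delta^K$.

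Choose integers $l_0<l_1$ with $[l_0/n,l_1/n]\subset[s_0+\delta/2,s_0+\delta]$ and $l_1-l_0\ge\delta n/4$. Put

$$h_k(x)=\int_{(k-1)/n}^{k/n}f(t,x+\varepsilon\rho(t))\,dt.$$

If $|g|\le1$, the Markov property gives

$$\int gu\,dx=\mathbf E\exp\Big\{i\theta\sum_{k\le l_1}h_k(S_k)\Big\}v_{l_1}(S_{l_1})$$

for some function $v_{l_1}$ with $|v_{l_1}|\le1$. With one more admissible error, we set $v_{l_1}=0$ outside $[-x_0-1,x_0+1]$. Define recursively

$$v_{k-1}(x)=\mathbf E\,e^{i\theta h_k(x+S_1)}v_k(x+S_1).$$

The density of $S_{l_0}$ is at most $C\delta^{-1/2}$. So the expectation above is bounded in modulus by $\mathbf E|v_{l_0}(S_{l_0})|\le C\delta^{-1/4}\|v_{l_0}\|_2$. Since $\|v_{l_1}\|_2\le C\delta^{-1/2}$, it suffices to prove

$$\|v_{l_0}\|_2\le e^{-c/\delta}\|v_{l_1}\|_2.\tag{22}$$

*Step 2: Comparison with a translate.* Since $|\mathbf Ee^{i\xi S_1}|^2=(1+\varepsilon^2\xi^2)^{-1}$, Plancherel's theorem gives

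$$e_k:=\|v_{k+1}\|_2^2-\|v_k\|_2^2=\varepsilon^2\|v_k'\|_2^2.\tag{23}$$

In particular,

$$\|v_k(\cdot+\alpha)-v_k\|_2^2\le\alpha^2\varepsilon^{-2}e_k\le2Le_k.\tag{24}$$

Fix $l\ge l_0$ with $l+L<l_1$, and put $\mathcal E_l=e_l+\dots+e_{l+L}$. For $0\le j\le L$ let

$$\Theta_j(x)=\theta\sum_{k=l+1}^{l+j}h_k(x+S_k-S_l),\qquad Y_j(x)=\Theta_j(x+\alpha)-\Theta_j(x).$$

The variable $e^{i\Theta_j(x)}v_{l+j}(x+S_{l+j}-S_l)$ has mean $v_l(x)$. Integrating its variance over $x$, we get

$$\int\mathbf E\big|v_{l+j}(x+S_{l+j}-S_l)-e^{-i\Theta_j(x)}v_l(x)\big|^2dx=\|v_{l+j}\|_2^2-\|v_l\|_2^2\le\mathcal E_l.$$

Use this bound at $x$ and at $x+\alpha$, and use (24) for $k=l$ and $k=l+j$. The triangle inequality yields

$$\int|v_l(x)|^2\,\mathbf E|e^{iY_j(x)}-1|^2dx\le C(\mathcal E_l+Le_l+Le_{l+j}).$$

Averaging over $j$, we find

$$\int|v_l|^2\omega\,dx\le C(\mathcal E_l+Le_l),\qquad\text{where}\quad\omega(x)=\frac1L\sum_{j=1}^L\mathbf E|e^{iY_j(x)}-1|^2.\tag{25}$$

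*Step 3: A lower bound for $\omega$.* We claim that, for every cell $I$,

$$\int_I\omega\,dx\ge c\alpha\delta^K.\tag{26}$$

The time interval $[l/n,(l+L)/n]$ has length at most $\delta^K$. Take $J\subset I$ satisfying (3) on it. Let $\chi(x)=\operatorname{dist}(x,\mathbb R\setminus J)$ and $J_0=\{\chi>4\alpha\}$. For $t$ in this time interval and $|y|\le3\alpha$,

$$\int_{J_0}\big(f(t,x+y+\alpha)-f(t,x+y)\big)\chi(x)\,dx=\alpha\Big(\int_{J^+}f(t,x)\,dx-\int_{J^-}f(t,x)\,dx\Big)+O(\alpha^2).\tag{27}$$

Indeed, neither side changes if we subtract from $f(t,\cdot)$ its value at the center of $J$ and then set it to zero outside $J$. So we may assume $|f|\le K$. Extending the integral from $J_0$ to $\mathbb R$ then costs $O(\alpha^2)$. It remains to move the shifts onto $\chi$ and use

$$\|\chi(\cdot-y-\alpha)-\chi(\cdot-y)+\alpha\chi'\|_1\le C\alpha^2,$$

which holds because $\chi'$ has total variation $4$.

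By Kolmogorov's inequality, the event $\max_{j\le L}|S_{l+j}-S_l|\le2\alpha$ has probability at least $1/2$. On this event, apply (27) with $y=Z(t)-S_l$ and integrate over $t$. Since $\chi\le1$ and $\alpha=\delta^{K+1}$, the second inequality in (3) gives

$$\int_{J_0}|Y_L(x)|\,dx\ge\frac{|\theta|L}{2n}\,\alpha\delta^K\ge\frac1{2\delta}.\tag{28}$$

On the same event, the first inequality in (3) gives, for $x\in J_0$,

$$|Y_j(x)-Y_{j-1}(x)|\le\eta:=K|\theta|/n\le1.$$

Thus the phase travels far in small steps, and so it must often lie away from $2\pi\mathbb Z$. To quantify this, let $\Gamma(y)=\int_0^y\mathbf I\{\cos s\le0\}\,ds$. Then $|\Gamma(y)|\ge|y|/2-1$. The increment $|\Gamma(Y_j)-\Gamma(Y_{j-1})|$ is at most $\eta$. It vanishes unless $\operatorname{dist}(Y_j,2\pi\mathbb Z)\ge\pi/2-1$, and in that case $|e^{iY_j}-1|\ge1/2$. Therefore

$$\sum_{j=1}^L|e^{iY_j(x)}-1|^2\ge\frac{|Y_L(x)|-2}{8\eta},\qquad x\in J_0.$$

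By (28) and $|J_0|\le\delta$, the integral of the right-hand side over $J_0$ is at least $L\alpha\delta^K/(32K)$. Taking expectations proves (26).

*Step 4: Contraction.* For $x,y$ in a cell $I$,

$$|v_l(x)|^2\le2|v_l(y)|^2+2\delta\int_I|v_l'|^2.$$

Average over $y\in I$ with the weight $\omega$, integrate over $x\in I$, and sum over the cells. By (23), (25), and (26),

$$\|v_l\|_2^2\le C\alpha^{-1}\delta^{1-K}(\mathcal E_l+Le_l)+4\delta^2ne_l.$$

Sum this over $l=k,\dots,k+L_1-1$, where $l_0\le k$ and $k+L_1+L\le l_1$. The norms $\|v_l\|_2$ are nondecreasing in $l$, the sums of the $e_l$ telescope, and $\alpha^{-1}\delta^{1-K}L\le2\delta^2n$. Hence

$$L_1\|v_k\|_2^2\le C_0\delta^2n\,\|v_{k+L_1+L}\|_2^2,\qquad C_0=C_0(K).$$

Take $L_1=\lceil4C_0\delta^2n\rceil$. The norm is then at least halved in every $L_1+L\le C\delta^2n$ steps. Since $l_1-l_0\ge\delta n/4$, we obtain (22). Lemma 4 is proven.

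PROOF OF THEOREM 2. Let $\rho$ be as in (I) or (II). A tilde will mark the objects constructed from the kernel $f(1-t,-x)$ and the time $1-\tau$. This kernel satisfies the same hypotheses as $f$. Write

$$\langle g,h\rangle=\int g(x)h(-x)\,dx,\qquad p_0=P_{0,1}(0)=\frac{N^{n+1/2}e^{-N}}{n!}\ge c,\qquad q_0=(2\pi)^{-1/2}.$$

Except at the points $t=j/n$, $0<j<n$, we have $k(t)+k(1-t)=n+1$ and $\rho(t)+\rho(1-t)=\rho(1)$. Away from these points, the process $Z(1)-Z(1-t)$, $t\le1-\tau$, is therefore a copy of $Z$ independent of $\{Z(t):t\le\tau\}$. Under the condition $Z(1)=0$ it equals $-Z(1-t)$. Fubini's theorem on the simplex now gives the first of the identities

$$p_0\varphi_n=\langle u,\tilde u\rangle,\qquad q_0\varphi=\langle u^0,\tilde u^0\rangle,\qquad q_0\psi=\langle u^1,\tilde u^0\rangle+\langle u^0,\tilde u^1\rangle.\tag{29}$$

The second identity is its Brownian analog. For the third, use the densities of $U^0$ and $U^1$ defined through Brownian bridges, for which the proof of (14) applies pointwise. By (5), $q_0\psi$ is the density of $U^1_{0,1}$ at $(0,0)$. It remains to apply (14) with $b=\tau$ and reverse time on $[\tau,1]$, using $E_{1-t,1-s}=E_{s,t}$ outside the exceptional points.

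By (29),

$$\mathcal R(\theta):=p_0\varphi_n-q_0(\varphi+\varepsilon\psi)=\langle u^*,\tilde u^0\rangle+\langle u^0,\tilde u^*\rangle+\langle u-u^0,\tilde u-\tilde u^0\rangle.\tag{30}$$

Since $H(0,1)=0$ and $\mathbf EH(s,t)^2\le C/(t-s)$, we have $|\psi(\theta)|\le C|\theta|\vartheta$. In particular, $\mathcal R(0)=p_0-q_0$, and so

$$q_0(\varphi_n-\varphi-\varepsilon\psi)=\mathcal R(\theta)-\mathcal R(0)\varphi_n.\tag{31}$$

At $\theta=0$ the functions $u^0$, $u-u^0$, and $u^*$ become $q_\tau$, $D_{0,\tau}$, and $R_{0,\tau}$. As $\tau\ge1/(2K)$, Lemma 1 and (15) give

$$\|D_{0,\tau}\|_1+\|D_{0,\tau}\|_\infty\le C\varepsilon,\qquad\|R_{0,\tau}\|_\infty\le C\varepsilon^2,\qquad\|u^0-q_\tau\|_1\le C|\theta|.$$

Substituting these bounds and (16), (18), (19) into (30), we obtain

$$|\mathcal R(0)|\le C\varepsilon^2,\qquad|\mathcal R(\theta)-\mathcal R(0)|\le C\beta_n|\theta|\vartheta^4,\tag{32}$$

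$$|\mathcal R(\theta)|\le C\beta_n\vartheta^5\big(\|u^0\|_1^{1/6}+\|\tilde u^0\|_1^{1/6}+\varepsilon^{-1}\|u-u^0\|_1\big).\tag{33}$$

The moments of $G_n(t)$ are bounded uniformly in $n$ and $t$, so $|1-\varphi_n(\theta)|\le C|\theta|$. Now (7) follows from (31), (32), and $|\varepsilon-n^{-1/2}|\le n^{-3/2}$.

Assume (NC), and let $|\theta|\ge1$. The functions $u^0$ and $u^1$ are determined by $f$, $\rho$, $\tau$, and $\theta$. Keeping these fixed, we may apply Lemmas 3 and 4 with any sample size $n'\ge K|\theta|$. Denote the corresponding $u$ and $\varepsilon$ by $\bar u$ and $\bar\varepsilon$.

Letting $n'\to\infty$ in (16) and Lemma 4 shows that $\|u^0\|_1\le C|\theta|^{-M}$ for every $M$. Next take $n'=\lceil K|\theta|^{4M+16}\rceil$. By (17),

$$\|u^1\|_1\le\bar\varepsilon^{-1}\big(\|\bar u\|_1+\|u^0\|_1\big)+C\bar\varepsilon^{1/2}\vartheta^4\le C|\theta|^{-M},$$

where the bounds for $\bar u$ and $u^0$ are used with the exponent $3M+8$. The same estimates hold for $\tilde u^0$ and $\tilde u^1$. Since $u^0$, $\tilde u^0$, and $\tilde u$ are bounded, (29) yields (8) and the bound for $\varphi_n$ in (9).

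By (31)–(33), the rest of (9) reduces to the inequality

$$\varepsilon^{-1}\|u-u^0\|_1\le C|\theta|^{-M},\qquad1\le|\theta|\le n/K,$$

for every $M$. If $\varepsilon^{1/2}\le|\theta|^{-M-4}$, it follows from (17) and the bound for $u^1$. Otherwise $\varepsilon^{-1}\le|\theta|^{2M+8}$, and it follows from the bounds for $u$ and $u^0$. Theorem 2 is proven.

PROOF OF THEOREM 1. We use the Landau–Kolmogorov inequality for the supremum norm on an interval of fixed length:

$$\|g^{(j)}\|\le C_k\big(\|g\|+\|g\|^{1-j/k}\|g^{(k)}\|^{j/k}\big),\qquad0<j<k.\tag{34}$$

By (5), every derivative of $\psi$ is $O(\vartheta^2)$. So (8) and (34) show that $\psi$ is a Schwartz function. Also $\psi(0)=0$ and $\psi(-\theta)=\overline{\psi(\theta)}$. Hence $\Psi$ exists and has the stated form. By Fourier inversion, (8), and $|\psi(\theta)|\le C|\theta|\vartheta$, the functions $\Psi$ and $\Psi'$ and the density of $A$ are bounded by $C$.

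Put $G(y)=\mathbf P\{A\le y\}+n^{-1/2}\Psi(y)$. By Esseen's smoothing inequality [17, Chapter V], the left-hand side of (6) is at most

$$C\int_{|\theta|\le n/K}\frac{|\varphi_n(\theta)-\varphi(\theta)-n^{-1/2}\psi(\theta)|}{|\theta|}\,d\theta+\frac{CK}n\sup_y|G'(y)|.$$

Apply (7) for $|\theta|\le1$ and (9) for $|\theta|\ge1$. Theorem 1 is proven.

**3.2. Proofs of the Proposition and Corollaries 1 and 2.**

PROOF OF THE PROPOSITION. 1. Start with the zero function on $[0,\infty)$. At stage $j\ge1$, mark the central subinterval of length $\ell_j=2^{-8j}$ in each dyadic interval of length $2^{-j}$. Redefine the function as $0$ on the left half and $1$ on the right half of each marked interval. By the Borel–Cantelli lemma, these functions converge a.e. to a Borel function $h$ with values in $\{0,1\}$.

Within an interval $J$ marked at stage $j$, the later stages affect a set of measure at most $\sum_{k>j}(2^k\ell_j+2)\ell_k\le\ell_j/4$. Hence $\int_{J^+}h-\int_{J^-}h\ge\ell_j/4$. Every interval of length $\delta$ contains a dyadic interval with length in $(\delta/8,\delta/4]$. Therefore

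$$f_1(t,x)=h(|x|)\,\mathbf I\{1/3\le t\le2/3\}$$

satisfies (NC) in the form (a) with $K=18$. It also satisfies (2) with $\gamma=1$.

In case (I), $A_n$ is a linear combination of $n$ variables with values in $\{0,1\}$. All but at most two coefficients equal $0$ or $1/n$. So $A_n$ takes at most $4(n+1)$ values, which proves item 1.

2. Take $f=f_1+\min\{x^2/t,b\}\,\mathbf I\{0<t<1/4\}$, where $b$ is a large constant. The variables $A_n$ and $A$ lie in $[0,b+1]$, so $|\mathbf EA_n-\mathbf EA|\le(b+1)\Delta_n$. By (7), the contribution of $f_1$ to $\mathbf EA_n-\mathbf EA$ is $O(1/n)$.

Let $4/n\le t\le1/4$. The density of $G_n(t)$ is $P_{0,t}(x)P_{t,1}(-x)/p_0$. By (11) and (32), it differs from the density of $w^0(t)$ by an odd function plus a term bounded by $Cn^{-1}t^{-3/2}(1+|x|/\sqrt t)^{-6}$. Since $(x^2/t-b)_+\le x^4/(bt^2)$, we get

$$\big|\mathbf E(G_n(t)^2/t-b)_+-\mathbf E(w^0(t)^2/t-b)_+\big|\le\frac C{bnt}$$

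with an absolute constant $C$. On the other hand,

$$\mathbf EG_n(t)^2=\frac{k(t)(n+1-k(t))}{(n+1)(n+2)}=t(1-t)+\frac{k(t)-nt}n+O\Big(\frac tn\Big).$$

The function $k(t)-nt$ has period $1/n$ and mean $1/2$. Integrating over $t$, we obtain

$$\mathbf EA_n-\mathbf EA\ge\Big(\frac12-\frac Cb\Big)\frac{\log n}n-O\Big(\frac bn\Big).$$

Any $b>2C$ gives item 2.

3. In case (II), $\sup|G_n|=\sqrt n\sup|F_n(t)-t|$. Thus $\mathbf P\{A_n\le0\}=\mathcal K_n(1)$ and $\mathbf P\{A\le0\}=\mathcal K(1)$, where $\mathcal K_n$ is the distribution function of the Kolmogorov statistic and $\mathcal K$ is its limit. The classical expansion $\mathcal K_n(1)=\mathcal K(1)+\mathcal K'(1)/(6\sqrt n)+O(1/n)$ (see [18]), in which $\mathcal K'(1)>0$, gives item 3. The Proposition is proven.

PROOF OF COROLLARY 1. Let $\bar h$ be a primitive of $x\mapsto h(\sqrt nx)$. Integrating between consecutive order statistics and regrouping the terms, we get

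$$\int_0^1h\big(\sqrt n(F_n(t)-t)\big)dt=\sum_{k=1}^n\Big\{\bar h\Big(\frac kn-X_{n:k}\Big)-\bar h\Big(\frac{k-1}n-X_{n:k}\Big)\Big\}=\int_0^1h(-G_n(t))\,dt,$$

with $G_n$ as in (II). Now apply Theorem 1. The kernel $|x|^p$ satisfies (4), and it satisfies (2) with $\gamma=p/2$ and $m=p$. Corollary 1 is proven.

PROOF OF COROLLARY 2. Extend $g$ to a $C^4$-function on $\mathbb R$ whose first four derivatives are bounded and for which $\inf g'>0$. For $|\eta|\le1$ put

$$f_\eta(t,x)=|x|^p\Big(\int_0^1g'(t+s\eta x)\,ds\Big)^p.$$

For $\eta\ne0$ this equals $|(g(t+\eta x)-g(t))/\eta|^p$. By the quantile transform, our statistic is distributed as $A_n$ in case (II) with the kernel $f_\varepsilon$, $\varepsilon=n^{-1/2}$. The stated limit is $A$ with the kernel $f_0$.

We have $\operatorname{sgn}(x)\,\partial_xf_\eta(t,x)\ge c|x|^{p-1}$. So (NC), and (2) with $\gamma=p/2$, hold uniformly in $\eta$. Let $\varphi^\eta$ and $\psi^\eta$ be the functions $\varphi$ and $\psi$ for $f_\eta$. Differentiation under the expectation shows that their first three derivatives in $\eta$ are bounded by $C|\theta|\vartheta^4$. Applying (34) in the variable $\eta$, together with (8), we find

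$$|\partial_\eta^2\varphi^\eta(\theta)|+|\partial_\eta\psi^\eta(\theta)|\le C|\theta|\vartheta^{-2}.$$

Since $f_{-\eta}(t,x)=f_\eta(t,-x)$, the function $\varphi^\eta$ is even in $\eta$, and $\psi^0=0$. Therefore

$$|\varphi^\varepsilon-\varphi^0|+\varepsilon|\psi^\varepsilon|\le Cn^{-1}|\theta|\vartheta^{-2}.$$

With (7) and (9), this gives $|\varphi_n-\varphi^0|\le Cn^{-1}|\theta|\vartheta^{-2}$ for $|\theta|\le n/K$. The limit has a bounded density, so Esseen's inequality yields the assertion. Corollary 2 is proven.

## References

1. *Zitikis R.*, "Smoothness of the distribution function of an $\mathscr{FL}$-statistic. I, II," Lithuanian Math. J., **30**, 97–106, 231–240 (1990).
2. *Borisov I. S.*, "Bounds for characteristic functions of additive functionals of order statistics," Siberian Adv. Math., **5**, No. 4, 1–15 (1995).
3. *Borisov I. S. and Baklanov E. A.*, "Probability inequalities for generalized $L$-statistics," Siberian Math. J., **42**, No. 2, 217–231 (2001).
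4. *Komlós J., Major P., and Tusnády G.*, "An approximation of partial sums of independent RV's, and the sample DF. I," Z. Wahrsch. Verw. Gebiete, **32**, 111–131 (1975).
5. *Csörgő M. and Révész P.*, "Strong approximations of the quantile process," Ann. Statist., **6**, 882–894 (1978).
6. *Götze F.*, "Asymptotic expansions for bivariate von Mises functionals," Z. Wahrsch. Verw. Gebiete, **50**, 333–355 (1979).
7. *Bentkus V. and Zitikis R.*, "Remark on the Cramér–von Mises–Smirnov criterion," Lithuanian Math. J., **28**, 8–13 (1988).
8. *Bentkus V., Götze F., and Zitikis R.*, "Asymptotic expansions in the integral and local limit theorems in Banach spaces with applications to $\omega$-statistics," J. Theoret. Probab., **6**, 727–780 (1993).
9. *Götze F.*, "Edgeworth expansions in functional limit theorems," Ann. Probab., **17**, 1602–1634 (1989).
10. *Kartashov Yu. N. and Kulik A. M.*, "Invariance principle for additive functionals of Markov chains," arXiv:0704.0508 (2007).
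11. *Ganychenko Iu. and Kulik A.*, "Rates of approximation of nonsmooth integral-type functionals of Markov processes," Mod. Stoch. Theory Appl., **1**, 117–126 (2014).
12. *Bedrossian J. and Coti Zelati M.*, "Enhanced dissipation, hypoellipticity, and anomalous small noise inviscid limits in shear flows," Arch. Ration. Mech. Anal., **224**, 1161–1204 (2017).
13. *Wei D.*, "Diffusion and mixing in fluid flow via the resolvent estimate," arXiv:1811.11904 (2018).
14. *Gardner V., Liss K. L., and Mattingly J. C.*, "A pathwise approach to the enhanced dissipation of passive scalars advected by shear flows," arXiv:2410.05657 (2024).
15. *Davie A. M.*, "Uniqueness of solutions of stochastic differential equations," Int. Math. Res. Not., Art. ID rnm124 (2007).
16. *del Barrio E., Giné E., and Matrán C.*, "Central limit theorems for the Wasserstein distance between the empirical and the true distributions," Ann. Probab., **27**, 1009–1071 (1999).
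17. *Petrov V. V.*, Sums of Independent Random Variables, Springer, Berlin (1975).
18. *Pelz W. and Good I. J.*, "Approximating the lower tail-areas of the Kolmogorov–Smirnov one-sample statistic," J. Roy. Statist. Soc. Ser. B, **38**, 152–156 (1976).
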